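\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\COP}{\mathbf{COP}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{A Short Consistency Proof for Truncations of Well-Posed, Strictly Feasible TBLMI Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Vernerey, Riedinger and Daafouz states that the solution of a trace minimization problem under an infinite-dimensional Toeplitz Block LMI (TBLMI) is approximated in operator norm by solutions of finite-dimensional truncated problems. We show by a $2\times2$ example that this is false under the stated assumptions. We then give a short, elementary proof of the same conclusion under corrected ones. The solutions of the problems with banded entries must converge, and these problems must be strictly feasible and have solutions that are continuous with respect to the weight in the cost. Examples show that none of these three conditions can be omitted. We also require that the derivative of the unknown enters with constant coefficients, or else that the banded problems have continuously differentiable optimal and strictly feasible points. All the conditions are verified for harmonic LQR problems with bounded, possibly discontinuous, system matrices, constant positive definite weights and a stabilizing Riccati solution.
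\end{abstract}

\section{Introduction}
Harmonic modeling replaces a periodic system by a time-invariant system of infinite dimension. Periodic differential LMIs (PDLMIs) then become Toeplitz Block LMIs (TBLMIs), which have to be truncated before they can be solved. The scheme proposed by Vernerey, Riedinger and Daafouz \cite{VRD}, after a preliminary version \cite{VRDcdc}, keeps $p$ harmonics of the entries, $q$ harmonics of the unknown, and a section of order $r$ of the inequality. Their main result \cite[Theorem~12]{VRD} states that, for suitable $p,q$ and all large $r$, the computed solution is arbitrarily close to the exact one in operator norm. It assumes that the problems involved are feasible and have unique bounded solutions, continuous with respect to the entries.

Related approximation schemes have been studied in the time domain. Gusev, Shiriaev and Freidovich \cite{GSF} compute stabilizing solutions of periodic Riccati equations by semidefinite programming over trigonometric polynomials. Ahmadi and El Khadir \cite{AEK}, extending work of Bampou and Kuhn \cite{BK}, prove that polynomial solutions approach the optimal \emph{value} of a strictly feasible time-varying semidefinite program with polynomial data. They also show that strict feasibility cannot be removed. Uniform convergence of the \emph{solutions}, which is the issue here, needs a further argument.

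The theorem of \cite{VRD} cannot be proved as stated: Section~\ref{ex1} gives a counterexample. Three steps of its proof fail in general. The banded versions of a bounded Toeplitz operator need not converge in operator norm. The banded version of a solution need not satisfy the constraint. Weak convergence together with convergence of $L^2$ norms does not give convergence in $L^\infty$.

In this paper, we prove the full operator-norm conclusion under a corrected hypothesis, Assumption~\ref{as}. It specifies the meaning of continuity in the entries, and extends continuity to the other two data of the problem, the constant term and the cost. It also contains a regularity condition, which holds automatically for the TBLMIs displayed in \cite{VRD}. The proof rests on two estimates. Restricting the unknown to degree $q$ raises the optimal cost by only $o(1/q)$. On the other hand, an admissible point of degree $q$ that deviates from the solution by a fixed amount, even at a single instant, raises the cost by at least a constant times $1/q$. The first estimate is a quantitative form of the smoothing argument of \cite{AEK}. The second uses the classical link between stability under linear perturbations of the cost and growth of the cost, which goes back to Asplund and Rockafellar \cite{AR}. We need no result of \cite{VRD}, no Hankel product formula, no operator factorization and no compactness in infinite dimension.

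Section~II recalls some facts on Toeplitz operators and two classical kernels. Section~III states and proves the consistency theorem. Section~IV applies it to harmonic LQR and gives the counterexamples.

\smallskip
{\bf Notations:} Time is scaled so that the period is $2\pi$. We write $\av f=\frac1{2\pi}\int_{-\pi}^{\pi}f$ and $(K*F)(t)=\av(K(\cdot)F(t-\cdot))$. The Fourier coefficients $F_k$ of $F$ are its phasors. ``Polynomial in $t$'' and ``degree'' refer to trigonometric polynomials. The transpose of $A$ is $A'$, the identity is $I$, and $\|F\|$ is the essential supremum of the spectral norm of $F(t)$. Finally, $\langle E,P\rangle=\av\tr(EP)$ and $\tr_0P=\langle I,P\rangle$. Inequalities between functions hold almost everywhere.

\section{Preliminaries}
\subsection{TBLMIs and PDLMIs}
For a bounded periodic matrix function $F$, the Toeplitz Block operator $\T(F)$ is the matrix, in the Fourier basis, of multiplication by $F$ on $L^2$. Hence $\|\T(F)\|_{\ell^2}=\|F\|$, and $\T(F)$ is positive (semi)definite exactly when $F$ is. For symmetric $F$, the truncation $\Pi_r(F)$ is the matrix of the form $x\mapsto\av(x^*Fx)$ on complex vector polynomials $x$ of degree at most $r$. These subspaces increase with $r$ and their union is dense, which gives the following.

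\begin{property}\label{sec}
$\Pi_r(F)$ is a principal submatrix of $\Pi_{r+1}(F)$. We have $F\ge0$ if and only if $\Pi_r(F)\ge0$ for all $r$. If $F>0$, then $\Pi_r(F)>0$ for all $r$.
\end{property}

A TBLMI is an inequality $\T(L(P))\le0$, where
\[
L(P)(t)=L(\dot P(t),P(t);A_s(t),\,s\in\mathbb S)
\]
is symmetric, affine in $(\dot P,P)$ and polynomial in finitely many bounded periodic entries $A_s$. It is the same condition as the PDLMI $L(P)\le0$, and we use the latter form. As in \cite{VRD}, the unknown $P$ is real symmetric, periodic and absolutely continuous, with $L(P)$ bounded.

\subsection{Two classical kernels}
The Fej\'er kernel
\[
\Phi_m(s)=\sum_{|k|<m}\Big(1-\frac{|k|}m\Big)e^{\mathsf jks}=\frac{\sin^2(ms/2)}{m\sin^2(s/2)}
\]
is nonnegative and has mean one, and $\Phi_m*F\to F$ uniformly for continuous $F$. The kernels of Jackson and de la Vall\'ee Poussin (see \cite{DL}) are
\[
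J_q=\frac{\Phi_m^2}{\av\Phi_m^2},\quad m=\lfloor q/2\rfloor+1,\qquad V_q=2\Phi_{2q}-\Phi_q .
\]

\begin{property}\label{ker}
\begin{enumerate}
\item $J_q$ is even, positive almost everywhere, of mean one and of degree at most $q$, and $\av(s^2J_q(s))\le8\pi^2/q^2$.
\item $\|V_q\|=3q$ and $\av|V_q|\le3$. Moreover, $V_q*F=F$ if $F$ has degree at most $q$, and $V_q*F\to F$ uniformly if $F$ is continuous.
\end{enumerate}
\end{property}
\begin{proof}
On $[-\pi,\pi]$ we have $s^2\Phi_m(s)\le\pi^2/m$, so $\av(s^2\Phi_m^2)\le\pi^2/m$. Parseval's identity and the Cauchy--Schwarz inequality give $\av\Phi_m^2\ge m^2/(2m-1)\ge m/2$, and 1) follows. The phasors of $V_q$ are nonnegative, sum to $3q$, and equal $1$ for $|k|\le q$. The rest of 2) follows from the properties of $\Phi_m$.
\end{proof}

\section{Solving the infinite-dimensional convex optimization problem}
\subsection{Banded and truncated problems}
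The problem to be solved is
\[
\COP:\quad\min\ \tr_0P\quad\text{subject to}\quad P>0,\ \ L(P)\le0 .
\]
Let $A_{s,b(p)}$ be obtained from $A_s$ by deleting its phasors of order higher than $p\ge1$. Replacing each entry by this banded version turns $L$ into $L_p$ and $\COP$ into $\COP_p$. Restricting further to unknowns of degree at most $q\ge1$ gives $\COP_{p,q}$. The finite-dimensional problem is
\begin{align*}
\COP_{p,q,r}:\quad&\min\ \tr_0P\quad\text{subject to}\quad\deg P\le q,\\
&\Pi_r(P)>0,\quad\Pi_r(L_p(P))\le0 .
\end{align*}
A point is \emph{admissible} for a problem if it satisfies its constraints.

\begin{assumption}\label{as}
$\COP$ has a solution $\hat P$. For all large $p$, $\COP_p$ has a solution $\hat P_p$, and the following hold.
\begin{itemize}
\item[(a)] \emph{Entries.} $\|\hat P_p-\hat P\|\to0$ as $p\to\infty$.
\item[(b)] \emph{Constant term.} For some $\kappa>0$, there is $P^\circ>0$ with $L_p(P^\circ)+\kappa I\le0$.
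\item[(c)] \emph{Cost.} For every $\eta>0$ there is $\delta>0$ such that, for each smooth symmetric periodic $E$ with $\|E\|\le\delta$, the cost $\langle I-E,P\rangle$ has a minimizer $P_E$ over the admissible set of $\COP_p$ with $\|P_E-\hat P_p\|\le\eta$.
\item[(d)] \emph{Regularity.} Either $\dot P$ enters $L$ with constant coefficients, or $\hat P_p$ and $P^\circ$ are of class $C^1$.
\end{itemize}
No uniformity in $p$ is required in (b) and (c).
\end{assumption}

Condition (a) is the consequence that \cite{VRD} draws from continuity with respect to the entries. It does follow from continuity for any norm in which the banded entries converge. One may take the $L^2$ norm for arbitrary bounded entries, or the operator norm for entries with uniformly convergent Fourier series. Conditions (b) and (c) are not assumed in \cite{VRD}. Both hold if solvability and continuity of the solution are assumed with respect to the constant term of $L$ and the weight in the cost, and not only with respect to the $A_s$. We do not assume uniqueness or continuity for $\COP_{p,q}$ or $\COP_{p,q,r}$.

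\subsection{Consistency of the truncation}
\begin{theorem}\label{main}
Let Assumption~\ref{as} hold and let $\epsilon>0$. For every large enough $p$ there is $q_0$, and for every $q\ge q_0$ there is $r_0$, such that for all $r>r_0$ the problem $\COP_{p,q,r}$ is feasible and each of its solutions $\hat P_{p,q,r}$ satisfies
\[
\|\T(\hat P_{p,q,r})-\T(\hat P)\|_{\ell^2}=\|\hat P_{p,q,r}-\hat P\|<\epsilon .
\]
\end{theorem}

\begin{proof}
By (a), fix any $p$ large enough that $\|\hat P_p-\hat P\|<\epsilon/2$. Let $\mu=\tr_0\hat P_p$, and let $\mathbb B$ be the open ball of center $\hat P_p$ and radius $\epsilon/2$.

\smallskip
\emph{Step 1: an admissible polynomial of cost $\mu+o(1/q)$.}
Let $P$ be $\hat P_p$ or $P^\circ$. By (d), we can write
\[
L_p(P)(t)=D\dot P(t)+G(t)X(t),
\]
where $D$ is a constant linear map, $G(t)$ is a linear map smooth in $t$, and $X$ is continuous. Here $X=(1,P)$ in the first case of (d), while $D=0$ and $X=(1,P,\dot P)$ in the second. Thus $L_p(J_q*P)-J_q*L_p(P)$, at time $t$, is the mean over $s$ of
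\[
J_q(s)\,\big(G(t)-G(t-s)\big)X(t-s).
\]
Since $X$ is uniformly continuous, for every $\alpha>0$ there is $c_\alpha$ such that $(G(t)-G(t-s))X(t-s)$ differs from $s\dot G(t)X(t)$ by at most $\alpha|s|+c_\alpha s^2$. The term $s\dot G(t)X(t)$ contributes nothing, because $J_q$ is even. By Property~\ref{ker} and the Cauchy--Schwarz inequality, the remainder contributes at most $\sqrt8\pi\alpha/q+8\pi^2c_\alpha/q^2$. As $\alpha$ is arbitrary, there are numbers $e_q\ge0$ with $e_q=o(1/q)$ and
\[
L_p(J_q*\hat P_p)\le e_qI,\qquad L_p(J_q*P^\circ)\le(e_q-\kappa)I .
\]
For large $q$, put $\theta=e_q/\kappa\le1$ and $\tilde P_q=J_q*((1-\theta)\hat P_p+\theta P^\circ)$. Then $\tilde P_q>0$, $L_p(\tilde P_q)\le0$, $\deg\tilde P_q\le q$, and
\begin{equation}\label{rate}
\tr_0\tilde P_q=\mu+\theta(\tr_0P^\circ-\mu)=\mu+o(1/q).
\end{equation}

\emph{Step 2: every polynomial that is as good lies in $\mathbb B$.}
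Take $\delta$ from (c) with $\eta=\epsilon/8$. Let $P\ge0$ have degree at most $q$ and satisfy $L_p(P)\le0$. It is the limit of the admissible points $(1-\lambda)P+\lambda\hat P_p$ as $\lambda\downarrow0$, so $\langle I-E,P\rangle\ge\langle I-E,P_E\rangle$ for every $E$ as in (c). Since $\tr_0P_E\ge\mu$, we obtain
\begin{equation}\label{tilt}
\langle E,P-P_E\rangle\le\tr_0P-\mu .
\end{equation}
For an instant $t_0$ and a real unit vector $u$, choose
\[
E(t)=\pm\frac{\delta}{3q}\,V_q(t_0-t)\,uu' .
\]
Then $\|E\|=\delta$, and the left side of \eqref{tilt} is $\pm\frac{\delta}{3q}u'(P-V_q*P_E)(t_0)u$. Moreover, $\|V_q*P_E-V_q*\hat P_p\|\le3\eta$. As $t_0$, $u$ and the sign are arbitrary,
\begin{equation}\label{growth}
\|P-V_q*\hat P_p\|\le\frac{3\epsilon}8+\frac{3q}{\delta}\,(\tr_0P-\mu).
\end{equation}
Now use \eqref{rate} and $V_q*\hat P_p\to\hat P_p$. There is $q_0$ such that, for $q\ge q_0$, every such $P$ with $\tr_0P\le\tr_0\tilde P_q$ belongs to $\mathbb B$.

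\smallskip
\emph{Step 3: truncation.}
Fix $q\ge q_0$ and work in the finite-dimensional space of symmetric polynomials of degree at most $q$. The sets
\[
\mathbb K_r=\{\Pi_r(P)\ge0,\ \Pi_r(L_p(P))\le0,\ \tr_0P\le\tr_0\tilde P_q\}
\]
are closed and convex, decrease with $r$, and contain $\tilde P_q$. By Property~\ref{sec} and Step~2, their intersection lies in $\mathbb B$. The sphere $\{\|P-\hat P_p\|=\epsilon/2\}$ of this space is compact, so it is disjoint from $\mathbb K_r$ for all $r$ beyond some $r_0$. Being convex and containing $\tilde P_q\in\mathbb B$, the set $\mathbb K_r$ then lies in $\mathbb B$. Finally, $\tilde P_q$ is admissible for $\COP_{p,q,r}$, so every solution of that problem belongs to $\mathbb K_r\subset\mathbb B$. It is therefore at distance less than $\epsilon$ from $\hat P$.
\end{proof}

\begin{remark}\label{max}
The proof uses only that the weight $I$ in the cost is constant. Replacing it by $-I$, in (c) as well, gives the same theorem for the maximization of $\tr_0P$.
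\end{remark}

\section{Illustrative examples}
We first check Assumption~\ref{as} for harmonic LQR, and then show that none of (a), (b), (c) can be omitted from Theorem~\ref{main}. In the examples, several constraints form one block-diagonal $L$, and an equality stands for two opposite inequalities.

If the constraints include $P\ge I$ and $r\ge q$, then $\COP_{p,q,r}$ has a solution whenever it is feasible. Indeed, its admissible set is closed, and $\Pi_r(P)\ge0$ bounds each phasor of $P$ by $\tr_0P$.

\subsection{Harmonic LQR}
Let $A,B$ be bounded and periodic, and let $Q,R$ be constant and positive definite. The LQR problem of \cite{VRD} is to maximize $\tr_0P$ subject to $P>0$ and
\[
M(P)=\begin{pmatrix}\dot P+A'P+PA+Q&PB\\B'P&R\end{pmatrix}\ge0 .
\]
Suppose that the Riccati equation
\begin{equation}\label{ric}
\dot P+A'P+PA+Q-PBR^{-1}B'P=0
\end{equation}
has a periodic solution $\hat P$ for which $A_c=A-BK$ is exponentially stable, where $K=R^{-1}B'\hat P$.

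We recall the standard comparison argument. The solution $\hat P$ is positive definite and admissible. If $P$ is admissible, multiplying $M(P)$ by $(I,\,-K')$ on the left and by its transpose on the right gives
\[
\dot P+A_c'P+PA_c+Q+K'RK\ge0,
\]
with equality for $\hat P$. Thus $x'(\hat P-P)x$ is nonincreasing along the solutions of $\dot x=A_cx$. It tends to zero, so $P\le\hat P$. Hence $\hat P$ is optimal for every positive definite weight.

The left side of \eqref{ric} is a smooth map of $(P,A,B)$ from the periodic space $W^{1,1}\times L^2\times L^2$ into $L^1$. Its derivative in $P$ at $\hat P$ is $\Delta\mapsto\dot\Delta+A_c'\Delta+\Delta A_c$, which is invertible because $A_c$ is stable. The banded entries converge in $L^2$. By the implicit function theorem, the banded Riccati equations have, for large $p$, solutions $\hat P_p$ that converge to $\hat P$ in $W^{1,1}$, hence uniformly. They are stabilizing, since the closed-loop matrices converge in $L^1$.

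The comparison argument applies to $\hat P_p$. This gives (a), and also (c) with $P_E=\hat P_p$. A small multiple of $I$ gives (b), and (d) is clear. By Remark~\ref{max}, the truncation is consistent, even when $A$ and $B$ are discontinuous.

\subsection{A counterexample to the original statement}\label{ex1}
Take the entry $a=2+\cos t$, the unknown $P=\left(\begin{smallmatrix}x&w\\w&y\end{smallmatrix}\right)$, and the constraints
\begin{equation}\label{c1}
x\ge1,\quad w=0,\quad\dot x=0,\quad\dot y+a(y-2)=x-2 .
\end{equation}
Let $\varphi$ be the periodic solution of $\dot\varphi+a\varphi=1$. Since $a\ge1$, we have $0<\varphi\le1$. The admissible points are $\diag(x,\,2+(x-2)\varphi)$ with $x\ge1$ constant, and the cost increases with $x$. So the unique solution is
\[
\hat P=\hat P_p=\diag(1,\,2-\varphi),\qquad p\ge1 .
\]

Now let $\deg P\le q$ and $r\ge q$. A truncated equality forces the phasors of order at most $2r$ to vanish, and $q+1\le2r$. Hence the equalities in \eqref{c1} hold exactly. If $y-2$ were nonzero, of degree $d$, then $a(y-2)$ would have a nonzero phasor of order $d+1$, whereas $\dot y$ and $x-2$ have none. Thus $y=x=2$. The only admissible point of $\COP_{p,q}$ and of $\COP_{p,q,r}$ is $2I$, and
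\[
\|\hat P_{p,q,r}-\hat P\|\ge1\quad\text{for all }p,q\ge1\text{ and }r\ge q .
\]

All four solutions are unique and bounded. They are also continuous at the given entry, even from $L^1$ to $L^\infty$. For $\hat P$ and $\hat P_p$, this follows from the continuous dependence of $\varphi$ on $a$. For the other two, the equalities form an injective finite linear system in $P-2I$. It stays injective when $a$ is perturbed slightly, so the solution stays $2I$.

The assumptions of \cite[Theorem~12]{VRD} therefore hold, and its conclusion fails. The restriction to $r\ge q$ is harmless, since that conclusion concerns large $r$. Some such restriction is implicit in the assumptions: for fixed $p,r$ and large $q$, the highest phasors of $P$ enter neither the cost nor the constraints, so no problem has a unique solution for all triples. In this example (a), (c) and (d) hold, and only (b) fails.

\subsection{Operator-norm continuity does not replace (a)}
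Take a scalar unknown, the entry $a=3+\operatorname{sign}(\sin t)$, and the constraints $P\ge1$, $P\ge a$, $|\dot P|\le1$. For any bounded entry, the admissible set has the least element
\[
\hat P(t)=\max\Big\{1,\ \esssup_{s\in\mathbb R}\,(a(s)-|t-s|)\Big\}.
\]
This is optimal for every positive weight, and is Lipschitz in $a$ for the operator norm. Large constants are strictly feasible. So (b), (c) and (d) hold.

Here $\|\hat P\|=4$, while the Gibbs phenomenon gives $\max a_{b(p)}>4.17$ for large $p$. Every admissible point of $\COP_{p,q,r}$ has norm at least $\lambda_{\max}(\Pi_r(a_{b(p)}))$, which tends to $\max a_{b(p)}$ as $r\to\infty$. The error thus exceeds $0.17$ for all large $p$ and all $q$, once $r$ is large.

\subsection{Strict feasibility does not replace (c)}
Take $a=\sin t$ and a $15\times15$ unknown with first row $(9+z,x_0,\dots,x_{12},y)$, and put $v=1+x_{12}$. Require $P\ge I$, require the elements of $P-9I$ outside the first row and column to lie in $[-z/15,z/15]$, and impose
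\begin{gather*}
|x_0|\le z,\qquad|\dot x_i-x_{i+1}|\le z\quad(0\le i<12),\\
|av|\le y,\qquad\begin{pmatrix}v+z&y\\y&a^2v+z\end{pmatrix}\ge0 .
\end{gather*}
Then $0\le z/15\le\tr P-135\le2z$. The point with $z=3$, $y=2$ and all other elements of $P-9I$ zero is strictly feasible. The minimum $135$ is attained exactly when $z=0$, which forces $x_i=0$ for all $i$ and $y=|a|$. So $\hat P=\hat P_p$ is unique, and it is Lipschitz in operator norm as a function of an absolutely continuous entry $a$. Conditions (a), (b) and (d) hold.

We first bound the optimal cost in degree $q$, for large $q$. Let $N=\lfloor\sqrt q\rfloor$ and $v=c\sin^{12}(Nt)$, where $c=4096/924$ makes $\av v=1$. Let $x_{11},\dots,x_0$ be the successive zero-mean primitives of $v-1$, so that $x_i=O(N^{i-12})$. The function $|a|v$ is of class $C^{12}$, with twelfth derivative $O(N^{12})$. Jackson's theorem \cite{DL} says that a $C^k$ function $f$ is within $c_kq^{-k}\|f^{(k)}\|$ of a polynomial of degree at most $q$. After adding a constant, it gives such a polynomial $y$ with $0\le y-|a|v=O(q^{-6})$. Take $z$ constant, equal to a large multiple of $q^{-6}$, and set the remaining elements of $P-9I$ to zero. This point is admissible. Hence every solution of $\COP_{p,q,r}$ has $\av z=O(q^{-6})$, uniformly in $p$ and $r$.

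Suppose that, for some large $q$, solutions of $\COP_{p,q,r}$ lie within $1/2$ of $\hat P$ for all large $r$. A cluster point as $r\to\infty$ is an admissible polynomial of degree at most $q$ with
\[
\tfrac12\le v\le\tfrac32,\quad|y|\le2,\quad z\le\tfrac12,\quad\av z=O(q^{-6}).
\]
Bernstein's inequality \cite{DL} gives $\|\ddot y\|\le q^2\|y\|\le2q^2$. With $h=1/(8q^2)$,
\[
2y(0)\ge y(h)+y(-h)-2q^2h^2\ge\sin h-h/4\ge h/4 .
\]
The $2\times2$ constraint at $t=0$, together with $z\ge0$, then yields
\[
(64q^2)^{-2}\le y(0)^2\le2z(0)\le2(2q+1)\av z=O(q^{-5}),
\]
which is impossible for large $q$. For the finitely many remaining $q$, the function $\hat P$ is at positive distance from the polynomials of degree at most $q$. So, for small $\epsilon$, no choice of $p,q,r_0$ gives the consistency bound, whichever solutions are selected.

\section{Conclusion}
The consistency theorem of \cite{VRD} is false as stated, but its operator-norm conclusion holds under Assumption~\ref{as}. It follows by comparing the rate \eqref{rate} with the growth estimate \eqref{growth}. None of conditions (a), (b) and (c) can be omitted. We have not determined whether (d) can be removed; it is a restriction only when time-varying entries multiply $\dot P$.

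\end{document}
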